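# THE CRITICAL INERTIA OF THE DYNAMIC SUBGRADIENT ALGORITHM WITH DISTANCE-WEIGHTED PROJECTIONS: A TRANSITION AT RELAXATION 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much inertia the dynamic subgradient algorithm of Khonchaliew, Nimana and Petrot tolerates when its inertial safeguard is removed. We consider metric projections onto $M$ closed convex sets with a common point, a constant relaxation $\alpha\in(0,1)$, and a constant inertial factor $\theta$. With constant weights, every $\theta\in[0,1)$ gives strong convergence. With weights proportional to a fixed positive power of the distances, the worst-case critical inertia exceeds the known Krasnoselskii–Mann bound by a margin that changes its behavior at $\alpha=1/2$. For $\alpha<1/2$, the margin is bounded below independently of $M$. For $\alpha\ge1/2$, it has exact order $\sqrt{\log\log M/\log M}$ as $M\to\infty$. The matching examples are robust cycles for polyhedra in spaces whose dimension grows with $M$.

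**Keywords.** Equilibrium problems, Simultaneous projections, Dynamic weights, Inertial method, Critical inertia, Counterexample.

## 1. Introduction

Let $H$ be a real Hilbert space, let $f:H\times H\to\mathbb R$ be a bifunction, and let $C$ be the common fixed point set of mappings $T_1,\dots,T_M:H\to H$. The equilibrium problem of Blum and Oettli [4] over $C$ reads:

$$\text{Find } q\in C \text{ such that } f(q,y)\ge0,\quad\forall y\in C. \tag{1.1}$$

Projecting onto $C$ is often expensive. Methods descending from Yamada's hybrid steepest descent method [14] therefore use only the individual mappings. In 2025, Khonchaliew, Nimana and Petrot [9] combined this approach with inertia and with dynamic weights $\sigma_j$, for which see also [5, 12].

---

**Algorithm 1** Inertial Dynamic Subgradient Algorithm (IDSA) [9]

Given $x_0,x_1\in H$, repeat the following for $k\ge1$.

**Step 1.** Choose $\theta_k\in[0,\tau]$ with $\theta_k\|x_k-x_{k-1}\|\le\varepsilon_k$, and set $w_k=x_k+\theta_k(x_k-x_{k-1})$.

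**Step 2.** Set $y_k=w_k+\alpha_k\big(\sum_j\sigma_j(w_k)T_jw_k-w_k\big)$.

**Step 3.** Take $x_{k+1}\in y_k-\mu\beta_k\,\partial_2f(y_k,y_k)$.

---

They proved strong convergence for strongly monotone bifunctions with Lipschitz diagonal subdifferential and for quasi-nonexpansive mappings, under regularity and step-size conditions. Their featured weights are the case $p=1$ of

$$\sigma_j(x)=\frac{\|x-T_jx\|^p}{\sum_{i=1}^M\|x-T_ix\|^p}\quad(x\notin C),\qquad \sigma_j(x)=\frac1M\quad(x\in C), \tag{1.2}$$

and their experiments use metric projections. Any $\tau\in[0,1)$ is allowed, but the safeguard $\varepsilon_k/\beta_k\to0$ makes the inertial displacement negligible compared with $\beta_k$.

For inertia without a safeguard, Alvarez and Attouch [2] obtained the bound $1/3$ for the proximal point method. Relaxation was treated by Attouch and Cabot [3], and quasi-nonexpansive mappings by Maulén, Fierro and Peypouquet [11]. For weighted projections with constant parameters and no subgradient step, [11, Theorem 6 and (18)] gives weak convergence when $\theta<\theta_0(\alpha)$. Here $\theta_0=\theta_0(\alpha)\in(1/3,1)$ is defined by

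$$\alpha(1-\theta_0+2\theta_0^2)=2(1-\theta_0)^2. \tag{1.3}$$

To our knowledge, this is the best published bound that covers the weights (1.2).

In the opposite direction, Cortild and Peypouquet [6] tested such bounds numerically on planar rotations. Robust cycles of the heavy-ball method were constructed in [8, 10], and we borrow from [8] the idea of realizing a prescribed cycle through projections onto vertices. Those examples do not concern (1.2), where the sets determine both the directions and the weights.

In this paper, we take metric projections, the weights (1.2) with a fixed $p>0$, and constant parameters $\alpha$ and $\theta$. Let $\theta^*_M(\alpha)$ be the infimum of the inertial factors for which convergence can fail with $M$ sets, in any dimension. We prove that

$$\inf_M\theta_M^*(\alpha)>\theta_0(\alpha)\quad\text{if }0<\alpha<\tfrac12,$$

$$\theta_M^*(\alpha)=\theta_0(\alpha)+\Theta\left(\sqrt{\frac{\log\log M}{\log M}}\right)\quad\text{as }M\to\infty,\quad\text{if }\tfrac12\le\alpha<1,$$

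with constants depending on $\alpha$ and $p$. Thus the known bound can be improved for each fixed $M$, and it can be improved uniformly in $M$ exactly when $\alpha<1/2$. Constant weights tolerate every $\theta<1$, so the failure is caused by the dynamic weights.

Section 2 collects the tools, and Section 3 proves the convergence theorems. Section 4 constructs the matching example. Section 5 concludes.

## 2. Preliminaries

Let $C_1,\dots,C_M\subset H$ be closed convex sets with $C=\bigcap_jC_j\ne\emptyset$, and let $T_j=P_{C_j}$. Write

$$r_j(x)=x-P_{C_j}x,\qquad d_j(x)=\|r_j(x)\|.$$

The function $d_j$ is convex, and $r_j(x)/d_j(x)$ is its gradient outside $C_j$.

**Definition 2.1.** *The weights (1.2), with $p>0$, are called distance weights. Positive weights that sum to one and do not depend on $x$ are called constant weights. In both cases, put*

$$g(x)=\sum_j\sigma_j(x)r_j(x),\qquad D(x)=\sum_j\sigma_j(x)d_j(x)^2.$$

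*For distance weights, also put*

$$Z(x)=\sum_jd_j(x)^p,\qquad \ell(x)=\Big(\sum_jd_j(x)^{p+2}\Big)^{1/(p+2)}.$$

**Lemma 2.2.** *For both kinds of weights, $\|g\|^2\le D$, the function $D$ dominates a positive multiple of $\max_jd_j^2$, and $\langle g(w),w-z\rangle\ge D(w)$ for $z\in C$. For distance weights,*

$$\ell^{p+2}=DZ,\qquad D\le\ell^2\le MD, \tag{2.1}$$

$$\langle g(w),w-z\rangle\ge\Big(1-\frac{\ell(z)}{\ell(w)}\Big)D(w),\qquad w\notin C,\ z\in H. \tag{2.2}$$

*Proof.* Jensen's inequality gives $\|g\|^2\le D$. Relations (2.1) follow from $d_j\le\ell$, and they give the lower bound on $D$ for distance weights. For constant weights that bound is immediate. The projection inequality yields

$$\langle r_j(w),w-z\rangle=\langle r_j(w),w-P_{C_j}z\rangle-\langle r_j(w),r_j(z)\rangle\ge d_j(w)^2-d_j(w)d_j(z).$$

Average over $j$. To obtain (2.2), use Hölder's inequality $\sum_jd_j(w)^{p+1}d_j(z)\le\ell(w)^{p+1}\ell(z)$. □

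For $\theta\in[0,1)$ and $\alpha\in(0,1)$, set

$$\nu=1-\theta,\qquad \Gamma=1+\frac{2\theta^2}{\nu},\qquad \kappa=\frac\nu\alpha.$$

The function $\Gamma-2\kappa$ has positive derivative in $\theta$ and vanishes at $\theta_0$. At $\theta=\theta_0$ we have $\kappa=\frac12+\theta_0^2/(1-\theta_0)$. Since $\theta_0$ decreases in $\alpha$ and $\theta_0(1/2)=1/2$,

$$\kappa>1\text{ at }\theta=\theta_0\iff\theta_0>\tfrac12\iff\alpha<\tfrac12. \tag{2.3}$$

For any sequence $\{x_k\}$, define

$$v_k=x_k-x_{k-1},\quad a_k=v_{k+1}-v_k,\quad w_k=x_k+\theta v_k,\quad h_k=w_k-x_{k+1},$$

$$U_k(z)=\|x_k-\theta x_{k-1}-\nu z\|^2,\qquad V_k(z)=U_k(z)+\theta^2\|v_k\|^2.$$

Then

$$v_{k+1}=\theta v_k-h_k,\qquad w_{k+1}-w_k=v_{k+1}+\theta a_k=\theta^2v_k-(1+\theta)h_k. \tag{2.4}$$

The next lemma is a form of the standard energy calculation for inertial methods; compare [2, 7, 11].

**Lemma 2.3.** *For every $z\in H$,*

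$$U_{k+1}(z)-U_k(z)=-2\nu\langle h_k,w_k-z\rangle-2\theta^2\langle h_k,v_k\rangle+\|h_k\|^2, \tag{2.5}$$

$$V_{k+1}(z)-V_k(z)=-2\nu\langle h_k,w_k-z\rangle+\Gamma\|h_k\|^2-\frac{\theta^2(1+\theta)}{\nu}\|a_k\|^2. \tag{2.6}$$

*Proof.* The vector $x_k-\theta x_{k-1}-\nu z$ equals $\nu(w_k-z)+\theta^2v_k$ and changes by $-h_k$ in one step. This proves (2.5). Substituting $v_{k+1}=\theta v_k-h_k$ and $a_k=-\nu v_k-h_k$ and expanding gives (2.6). □

## 3. Main Results

We keep the assumptions of [9] on the bifunction:

- $(A1)$ $f(x,x)=0$ and $f(x,y)+f(y,x)\le-\delta\|x-y\|^2$ for some $\delta>0$ and all $x,y$;
- $(A2)$ each $f(x,\cdot)$ is convex, subdifferentiable and lower semicontinuous;
- $(A3)$ $\|u-v\|\le L\|x-y\|$ whenever $u\in\partial_2f(x,x)$ and $v\in\partial_2f(y,y)$.

Here $\partial_2$ is the subdifferential in the second argument.

**Remark 3.1.** By $(A3)$, the set $\partial_2f(x,x)$ is a singleton $\{Fx\}$. The mapping $F$ is $L$-Lipschitz. It is $\delta$-strongly monotone because $f(x,y)\ge\langle Fx,y-x\rangle$. Hence there is $q\in C$ with

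$$\langle Fq,y-q\rangle\ge0,\qquad\forall y\in C. \tag{3.1}$$

This point solves (1.1), and the solution is unique by $(A1)$.

---

**Algorithm 2** IDSA with projections and constant inertia

**Initialization.** Choose $\alpha\in(0,1)$, $\theta\in[0,1)$, $\mu\in(0,2\delta/L^2)$, and $\{\beta_k\}\subset(0,1)$ with $\beta_k\to0$ and $\sum_k\beta_k=\infty$. Pick $x_0,x_1\in H$, and repeat for $k\ge1$.

**Step 1.** $w_k=x_k+\theta(x_k-x_{k-1})$.

**Step 2.** $y_k=w_k-\alpha g(w_k)$.

**Step 3.** $x_{k+1}=y_k-\mu\beta_kFy_k$.

---

**Definition 3.2.** *Fix $\alpha$, $p$ and $M$. A factor $\theta\in[0,1)$ is safe if Algorithm 2 with distance weights converges strongly to $q$ for every admissible choice of $H$, the $M$ sets, $f$, $\mu$, $\{\beta_k\}$ and the initial points. The critical inertia $\theta_M^*(\alpha)$ is the infimum of the unsafe factors, or $1$ if there are none.*

Along the iteration, write

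$$g_k=g(w_k),\quad D_k=D(w_k),\quad \ell_k=\ell(w_k),\quad s_k=\mu\beta_kFy_k,\quad e_k=\|v_k\|^2+D_k.$$

Then $h_k=\alpha g_k+s_k$. Positive constants $K,c$, and the constants in $O(\cdot)$, depend only on $\alpha$ and $p$. Positive constants $K',c'$ may depend on all the data, but not on iteration indices. Their values may change from line to line.

**Lemma 3.3.** *Consider either kind of weights, and write $U_k=U_k(q)$. Suppose that there are numbers $0\le E_k\le K'e_k$ such that, for all $k$,*

$$U_{k+1}+E_{k+1}\le U_k+E_k-c'D_k+K'\|s_k\|\big(\|s_k\|+\sqrt{e_k}\big)-2\nu\langle s_k,w_k-q\rangle. \tag{3.2}$$

*Then $x_k\to q$.*

*Proof.* By (2.4) and convexity, $\|v_{k+1}\|^2\le\theta\|v_k\|^2+2(D_k+\|s_k\|^2)/\nu$. Put $W_k=U_k+E_k+\varepsilon\|v_k\|^2$ with a small $\varepsilon>0$. Young's inequality gives

$$W_{k+1}\le W_k-c'e_k+K'\|s_k\|^2-2\nu\langle s_k,w_k-q\rangle. \tag{3.3}$$

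With $t_k=\|w_k-q\|$, we also have $\|x_k-q\|^2\le K'W_k$ and $W_k\le K'(t_k^2+e_k)$.

For each $\eta>0$ there is $K_\eta$ such that

$$\langle Fq,w-q\rangle+\tfrac\delta4\|w-q\|^2+K_\eta D(w)\ge-\eta,\qquad\forall w\in H.$$

Otherwise, choose $w^n$ violating this inequality with $K_\eta=n$. Then $\{w^n\}$ is bounded and $D(w^n)\to0$. A weak cluster point $w$ lies in $C$ and satisfies $\langle Fq,w-q\rangle\le-\eta$, contrary to (3.1).

Since $\|y_k-w_k\|^2\le e_k$, it follows that

$$\langle Fy_k,w_k-q\rangle\ge\tfrac\delta2t_k^2-(K_\eta+L^2/\delta)e_k-\eta,\qquad \|s_k\|^2\le K'\beta_k^2(1+t_k^2+e_k).$$

Insert these bounds in (3.3). For all large $k$,

$$W_{k+1}\le W_k-\tfrac12\nu\delta\mu\beta_k(t_k^2+e_k)+3\eta\mu\beta_k\le(1-c'\beta_k)W_k+3\eta\mu\beta_k,$$

where $c'$ does not depend on $\eta$. As $\sum_k\beta_k=\infty$, we get $\limsup_k W_k\le3\eta\mu/c'$. Let $\eta\to0$. □

The first theorem carries two familiar Lyapunov arguments [7, 11] over to problem (1.1).

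**Theorem 3.4.** *Under $(A1)$–$(A3)$, Algorithm 2 converges strongly to $q$ for constant weights and every $\theta\in[0,1)$, and for distance weights and every $\theta\in[0,\theta_0)$.*

*Proof.* For constant weights, $\varphi=D/2$ is convex and has the $1$-Lipschitz gradient $g$. Therefore

$$\varphi(x_{k+1})-\varphi(x_k)\le\theta\langle g_k,v_k\rangle-\langle g_k,h_k\rangle+\tfrac12\|h_k\|^2.$$

Take $E_k=2\theta\alpha\varphi(x_k)\le2e_k$, and add $2\theta\alpha$ times this inequality to (2.5). The terms $\langle g_k,v_k\rangle$ cancel. The remaining terms that do not involve $s_k$ are at most

$$-2\nu\alpha D_k+\alpha^2(1-2\theta+\theta\alpha)\|g_k\|^2\le-\nu\alpha D_k.$$

Thus (3.2) holds.

For distance weights, take $E_k=\theta^2\|v_k\|^2$. Then (2.6) gives (3.2) with $c'=\alpha^2(2\kappa-\Gamma)>0$. □

For the rest of this section, we use distance weights and assume

$$\theta_0\le\theta\le\theta_0+\Delta,$$

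where $\Delta>0$ is small in terms of $\alpha$ and $p$. Define

$$J_k=\big(D_k-\|g_k\|^2\big)+\|a_k\|^2+\|s_k\|^2.$$

The first term is the weighted variance of the residuals $r_j(w_k)$. The proof of Theorem 3.4 discarded it.

We have $\Gamma-2\kappa\le K\Delta$ and $\|h_k\|^2\le\alpha^2\|g_k\|^2+\Delta D_k+K'\|s_k\|^2$. Hence Lemmas 2.2 and 2.3 give

$$V_{k+1}(z)-V_k(z)\le\Big(K\Delta+\frac{2\ell(z)}{\ell_k}\Big)D_k-cJ_k+K'\|s_k\|^2-2\nu\langle s_k,w_k-z\rangle. \tag{3.4}$$

This holds if $\ell_k>0$, and also if $z\in C$, when the quotient is read as zero. Moreover, $g_k+\kappa v_k=-(a_k+s_k)/\alpha$, so

$$\sum_j\sigma_j(w_k)\|r_j(w_k)+\kappa v_k\|^2\le KJ_k,\qquad e_k\le K(\|v_k\|^2+J_k). \tag{3.5}$$

For a window of indices $k_0\le k\le k_1$, let $\mathcal E$, $\mathcal J$ and $\mathcal S$ be the sums of $e_k$, $J_k$ and $\|s_k\|^2$ over the window. By (3.5),

$$\mathcal E\le K\Big(e_{k_0}+\mathcal J+\sum_{k=k_0}^{k_1-1}\|v_{k+1}\|^2\Big). \tag{3.6}$$

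**Lemma 3.5.** *There is $c_0=c_0(\alpha,p)>0$ with the following property. If $A>0$, $A\Delta\le c_0$, and every window satisfies*

$$\mathcal E\le A\mathcal J+K'(e_{k_0}+\mathcal S), \tag{3.7}$$

*then $x_k\to q$.*

*Proof.* Following Willems' construction of the available storage [13], put

$$\Omega_k=\sup_{n\ge k-1}\sum_{i=k}^n\big(e_i-AJ_i-K'\|s_i\|^2\big).$$

Then $0\le\Omega_k\le K'e_k$ and $\Omega_{k+1}-\Omega_k\le-e_k+AJ_k+K'\|s_k\|^2$. Add $c/A$ times this inequality to (3.4) with $z=q$. If $K\Delta<c/A$, we obtain (3.2) with $E_k=\theta^2\|v_k\|^2+(c/A)\Omega_k$. □

Call an index $k$ **$\varepsilon$-steady** if

$$J_k+J_{k+1}<\varepsilon\|v_{k+1}\|^2.$$

The next lemma uses the particular form of the weights, and it is the source of the transition at $\alpha=1/2$.

**Lemma 3.6.** *There is $\varepsilon_0=\varepsilon_0(\alpha,p)>0$ such that the following hold.*

*(i) If $k$ is $\varepsilon$-steady and $\varepsilon\le\varepsilon_0$, then*

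$$\|v_{k+1}\|^2\le K\ell_k^2,\qquad \ell_{k+1}^{p+2}\le K\varepsilon\,\ell_k^{p+2}<\ell_k^{p+2}.$$

*(ii) If $\alpha<1/2$, no index is $\varepsilon_0$-steady.*

*Proof.* Let $k$ be $\varepsilon$-steady, and rescale so that $v=v_{k+1}$ is a unit vector. By (3.5) and (2.4),

$$\sum_j\sigma_j(w_i)\|r_j(w_i)+\kappa v\|^2\le K\varepsilon\quad(i=k,k+1),\qquad \|w_{k+1}-w_k-v\|\le\sqrt\varepsilon.$$

In particular, $\sqrt{D_i}=\kappa+O(\sqrt\varepsilon)$ for $i=k,k+1$. Thus $w_i\notin C$, and (2.1) gives the first inequality of (i).

Fix a small $\zeta=\zeta(\alpha)>0$, and put

$$S_i=\{j:\|r_j(w_i)+\kappa v\|\le\zeta\},\qquad i=k,k+1.$$

Markov's inequality shows that, for small $\varepsilon$,

$$\sum_{j\notin S_i}d_j(w_i)^p\le K\varepsilon Z(w_i)\le\tfrac12Z(w_i).$$

For $j\in S_i$, the gradient of $d_j$ at $w_i$ is $-v+O(\zeta)$. Convexity of $d_j$ therefore gives

$$d_j(w_k)\ge\kappa+1-O(\zeta+\sqrt\varepsilon),\qquad j\in S_{k+1}, \tag{3.8}$$

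$$d_j(w_{k+1})\ge\kappa-1-O(\zeta+\sqrt\varepsilon),\qquad j\in S_k. \tag{3.9}$$

By (3.8), each $j\in S_{k+1}$ satisfies $d_j(w_k)>\kappa+\zeta\ge d_j(w_{k+1})$. Hence $S_k\cap S_{k+1}=\emptyset$, and

$$\tfrac12Z(w_{k+1})\le\sum_{j\in S_{k+1}}d_j(w_{k+1})^p\le\sum_{j\notin S_k}d_j(w_k)^p\le K\varepsilon Z(w_k). \tag{3.10}$$

Since $\ell^{p+2}=DZ$, this proves (i).

If $\alpha<1/2$, then $\kappa\ge1+c$ by (2.3). For small $\zeta$ and $\varepsilon$, inequality (3.9) gives $d_j(w_k)\le Kd_j(w_{k+1})$ for $j\in S_k$. Consequently,

$$\tfrac12Z(w_k)\le\sum_{j\in S_k}d_j(w_k)^p\le K\sum_{j\notin S_{k+1}}d_j(w_{k+1})^p\le K\varepsilon Z(w_{k+1}).$$

For small $\varepsilon$ this contradicts (3.10), which proves (ii). □

When $\alpha\ge1/2$, steady indices can occur. Each of them lowers $\ell$ sharply, whereas $\ell^2/D$ stays in $[1,M]$. This limits their total contribution.

**Lemma 3.7.** *There are $m_0$ and $c_1>0$, depending only on $\alpha$ and $p$, such that (3.7) holds with $A=Km^2$ whenever $m\ge m_0$ is an integer with*

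$$\log M\le m^4\log m,\qquad m^2\Delta\le c_1.$$

*Proof.* Fix a window, and say "steady" for "$(1/m)$-steady". For large $m$, Lemma 3.6 gives $\ell_{k+1}\le\chi\ell_k$ at steady indices, where $\chi=m^{-1/(2p+4)}\le1/2$.

For a steady $k\in[k_0,k_1)$, let $I_k$ be the longest interval of indices in the window that ends at $k$ and on which $\ell_i\ge\ell_k$. If $k<k'$ are steady and $I_k\cap I_{k'}\ne\emptyset$, then $k+1\in I_{k'}$, so

$$\ell_{k'}\le\ell_{k+1}\le\chi\ell_k. \tag{3.11}$$

It follows that, for each $i$,

$$\sum_{k:\ i\in I_k}\ell_k\le2\ell_i. \tag{3.12}$$

We estimate the sum in (3.6) by assigning each $k$ to the first of the following cases that applies.

**Case 1: $k$ is not steady.** These indices contribute at most $2m\mathcal J$.

**Case 2: $k_0\in I_k$.** By Lemma 3.6, (3.12) and (2.1), the contribution is at most $K\ell_{k_0}^2\le KMe_{k_0}$.

**Case 3: $\sum_{i\in I_k}\ell_i>mM\ell_k$.** The same facts bound the contribution by

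$$\frac K{mM}\sum_k\sum_{i\in I_k}\ell_i\ell_k\le\frac{2K}{mM}\sum_i\ell_i^2\le\frac{2K}m\mathcal E.$$

Every remaining $k$ satisfies $|I_k|\le mM$ and $\ell_i/(mM)\le\ell_k\le\ell_i$ for $i\in I_k$. By (3.11), each $i$ belongs to at most

$$n=1+\frac{\log(mM)}{\log(1/\chi)}\le Km^4$$

of the remaining intervals. Write such an interval as $I_k=\{j+1,\dots,k\}$, where $j\ge k_0$. Maximality gives $\ell_j<\ell_k\le\ell_{j+1}$, so $j$ is not $\varepsilon_0$-steady. Hence

$$\|v_{j+1}\|^2\le K(J_j+J_{j+1}). \tag{3.13}$$

**Case 4: $|I_k|\le m$.** Since $v_{k+1}=v_{j+1}+\sum_{i\in I_k}a_i$, we have $\|v_{k+1}\|^2\le Km\sum_{i=j}^kJ_i$. The contribution is at most $Km^2\mathcal J$.

**Case 5: $|I_k|>m$.** We use the earlier point $z=w_j$ as the reference point. As $\theta>1/3$, the quantity $V_i(z)$ is comparable both to $\|x_i-z\|^2+\|v_i\|^2$ and to $\|w_i-z\|^2+\|v_i\|^2$. By (2.4) and (3.13),

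$$V_{j+1}(z)\le K(J_j+J_{j+1}).$$

For $i\in I_k$, inequality (3.4) and Young's inequality give

$$V_{i+1}(z)\le\Big(1+\frac1{mM}\Big)V_i(z)+K\Big(\Delta+\frac{\ell_k}{\ell_i}\Big)D_i+K'\|s_i\|^2.$$

Because $|I_k|\le mM$, iteration yields $V_i(z)\le KB_k$ for $j<i\le k+1$, where

$$B_k=J_j+J_{j+1}+\sum_{i\in I_k}\Big[\Big(\Delta+\frac{\ell_k}{\ell_i}\Big)D_i+K'\|s_i\|^2\Big].$$

The overlap bound and (3.12) imply

$$\sum_kB_k\le2n\mathcal J+(n\Delta+2)\mathcal E+K'\mathcal S.$$

On the other hand,

$$m\|v_{k+1}\|\le\|x_{k+1}-x_{k+1-m}\|+m\sum_{i=k+1-m}^k\|a_i\|,$$

so $m^2\|v_{k+1}\|^2\le KB_k+2m^3\sum_{i=k+1-m}^kJ_i$. Thus Case 5 contributes at most

$$Km^2\mathcal J+K(m^2\Delta+m^{-2})\mathcal E+K'\mathcal S.$$

Inserting the five bounds in (3.6), we obtain

$$\mathcal E\le Km^2\mathcal J+K(m^2\Delta+m^{-1})\mathcal E+K'(e_{k_0}+\mathcal S).$$

For large $m_0$ and small $c_1$, the middle term is at most $\mathcal E/2$. □

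We can now pass the bound $\theta_0$.

**Theorem 3.8.** *Let $\alpha\in(0,1)$ and $p>0$. There are $c>0$ and $M_0$, depending only on $\alpha$ and $p$, such that the following hold.*

*(i) If $\alpha<1/2$, every $\theta\in[0,\theta_0+c]$ is safe for every $M$.*

*(ii) If $M\ge M_0$, every $\theta\in\big[0,\theta_0+c\sqrt{\log\log M/\log M}\,\big]$ is safe.*

*Proof.* By Theorem 3.4, we may assume $\theta\ge\theta_0$.

If $\alpha<1/2$, Lemma 3.6(ii) gives $\|v_{k+1}\|^2\le K(J_k+J_{k+1})$ for all $k$. By (3.6), condition (3.7) holds with $A=K$. Lemma 3.5 proves (i).

For (ii), let $m=\lceil(8\log M/\log\log M)^{1/4}\rceil$. For large $M$, we have $m\ge m_0$ and $m^4\log m\ge\log M$. Apply Lemmas 3.7 and 3.5 with $\Delta$ a small multiple of $m^{-2}$. □

**Remark 3.9.** Adding $H$ itself to the family of sets does not change $g$. Hence $\theta_M^*(\alpha)$ is nonincreasing in $M$, and Theorem 3.8 gives $\theta_M^*(\alpha)>\theta_0(\alpha)$ for every $M$.

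## 4. A Matching Example

In this section, we show that Theorem 3.8(ii) has the right order when $\alpha\ge1/2$. Fix $\alpha\in[1/2,1)$ and $p>0$, and let $\theta=\theta_0+\Delta$ with $\Delta>0$ small. By (2.3),

$$\tfrac13<\theta_0\le\tfrac12,\qquad \kappa\le1-\Delta,\qquad \Gamma-2\kappa\ge c\Delta. \tag{4.1}$$

For a scalar or vector sequence $x=\{x_k\}$, let $v_k[x]$ and $w_k[x]$ be as in Section 2, and put

$$g_k[x]=\frac{w_k[x]-x_{k+1}}\alpha,\qquad z_k[x]=w_k[x]-g_k[x].$$

A relaxed projection step produces $x_{k+1}$ when it projects $w_k[x]$ to $z_k[x]$. We drop the brackets when the sequence is clear.

We seek a periodic sequence in which, within one period, later points satisfy the constraints used earlier. Rapidly decreasing multiplicities will then make the distance weights select these constraints in order. This use of multipliers along an acyclic order is in the spirit of Afriat's construction [1].

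The first component of the sequence rebounds from the half-line $(-\infty,0]$.

**Lemma 4.1.** *There is $n_0=n_0(\alpha)\ge1$ such that, for all small $\Delta$ and all $N\ge K$, some $N$-periodic real sequence $u$ satisfies $|u_k|\le K$, $u_1-u_0\ge3/4$, and:*

*(i) $g_k=w_k\ge c$ for $1\le k\le n_0$, and $w_k\le-c$ for $n_0<k\le N$;*

*(ii) $g_k(w_i-z_k)\le0$ for $n_0<k<i\le N$, and the left side is at most $-c$ when $k\in\{n_0+1,n_0+2\}$.*

*Proof.* First take $\theta=\theta_0$. Start from $u_0=-1$ and $u_1=-b$, where $1/5<b<1/4$, and run the recurrence $u_{k+1}=(1-\alpha)w_k$. Then $g_k=w_k$, and $w_1=\theta-(1+\theta)b>0$.

The characteristic roots are non-real, because $(1-\alpha)(1+\theta)^2\le9/8<4\theta$. Hence some $w_k$ is negative. The recurrence is invertible, so each $w_k$ vanishes for at most one $b$. Fix $b$ outside these countably many values. There is then $n_0$ with

$$w_1,\dots,w_{n_0}>0>w_{n_0+1}.$$

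Since $u_{n_0+1}>0$, we have $v_{n_0+1}<0$. By (2.6) and $\Gamma=2\kappa$, the sequence $V_k(0)$ is nonincreasing. Therefore

$$(u_{n_0+1}-\theta u_{n_0})^2\le(\theta-b)^2+\theta^2(1-b)^2<\tfrac14\le\nu^2.$$

These finitely many strict inequalities persist, with uniform margins, for the two sides being compared when $\theta$ is close to $\theta_0$. In particular, $u_{n_0+1}-\theta u_{n_0}\ge-\nu+c$.

Now take $\theta=\theta_0+\Delta$ and keep $u_0,\dots,u_{n_0+1}$. Fix a constant $\eta_1>0$ so small that

$$2\eta_1\le\theta|v_{n_0+1}|,\qquad u_{n_0+1}-\theta u_{n_0}-2\alpha\eta_1>-\nu.$$

Continue by $u_{k+1}=w_k-\alpha g_k$, prescribing $g_{n_0+1}=g_{n_0+2}=\eta_1$ and $g_k=\eta_2$ for $n_0+3\le k<N$. Then

$$\nu u_N=u_{n_0+1}-\theta u_{n_0}-2\alpha\eta_1-\alpha(N-n_0-3)\eta_2-\theta v_N.$$

The right side is affine in $\eta_2$, with slope $-\alpha N+O(1)$. At $\eta_2=0$ it lies in $(-\nu,K]$, since $v_N<0$. Thus $u_N=-1$ for some $\eta_2\in(0,K/N]$, and $\eta_2\le\eta_1$ for large $N$. Extend $u$ periodically.

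We have $\alpha\ge\nu$, and $g_k$ is nonincreasing for $n_0<k<N$. Induction using (2.4) gives $-v_k\ge g_k$ on this range. Hence

$$z_k-w_{k+1}=-\theta^2v_k+\big((1+\theta)\alpha-1\big)g_k\ge\theta^2(-v_k-g_k)\ge0.$$

So $u_k$ and $w_k$ decrease for $n_0<k\le N$. For $k=n_0+1,n_0+2$, we also have $-v_k-g_k\ge\eta_1$. All assertions follow. □

The second component moves slowly on a sphere.

**Lemma 4.2.** *For all small $\Delta$ and every $N$, there are unit vectors $\gamma_1,\dots,\gamma_N\in\mathbb R^N$ such that*

$$\langle g_k[\gamma],z_k[\gamma]\rangle\ge c\Delta^2,\qquad \langle g_k[\gamma],w_i[\gamma]-z_k[\gamma]\rangle\le-c\Delta^2,\qquad 2\le k<i\le N.$$

*Proof.* For $t>0$, the Matérn kernel

$$G(n)=\Big(1+t|n|+\frac{t^2n^2}3\Big)e^{-t|n|}=\frac8{3\pi}\int_{\mathbb R}\frac{\cos(nts)}{(1+s^2)^3}\,ds$$

is positive semidefinite. Choose vectors with $\langle\gamma_k,\gamma_i\rangle=G(k-i)$.

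Put $\psi(n)=\langle h_k,w_{k+n}\rangle$ and $\psi_*=\langle h_k,z_k\rangle$, where $h_k=\alpha g_k$. These numbers do not depend on $k$. If $S$ denotes the shift $SG(n)=G(n+1)$, then

$$\psi(n)=\big(Q(S)G\big)(n-2),\qquad Q(\rho)=-(1-\rho)(1-\theta\rho)\big((1+\theta)\rho-\theta\big).$$

For $|n|\le3$, we have $G(n)=1-t^2n^2/6+O(t^4)$. Substitution gives $\|h_k\|^2=\nu^2t^2/3+O(t^4)$ and

$$\psi(n)=\frac{\nu t^2}6(\Gamma-2n)+O(t^4)\quad(n=0,1,2),$$

$$\psi_*=\psi(0)-\frac{\|h_k\|^2}\alpha=\frac{\nu t^2}6(\Gamma-2\kappa)+O(t^4).$$

Let $t^2$ be a sufficiently small fixed multiple of $\Delta$. By (4.1),

$$\psi_*-\max\{0,\psi(1),\psi(2)\}\ge c\Delta^2. \tag{4.2}$$

For the longer lags, put $\rho=e^{-t}$. Expanding the formula for $G(l+j)$, with $l,j\ge0$, gives the identity

$$\psi(l+2)=\rho^l\Big[\psi(2)+tl\Big(Q(\rho)+\frac{2t}3\rho Q'(\rho)\Big)+\frac{t^2l^2}3Q(\rho)\Big].$$

Here $Q(\rho)=-\nu t+O(t^2)$ and $Q(\rho)+\frac{2t}3\rho Q'(\rho)=-\nu t/3+O(t^2)$. Both are negative for small $t$. Hence $\psi(l+2)\le\max\{0,\psi(2)\}$, and (4.2) completes the proof. □

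A third component supplies a point that satisfies all the constraints.

**Lemma 4.3.** *Let $\Delta$ be small and $\varrho=\Delta^4$. There are an integer $N$ with $\Delta^{-2}\le N\le K\Delta^{-2}$, an $N$-periodic sequence $\bar x$ in $\mathbb R^{N+2}$, and a point $q$ in the half-space $H_0$ where the first coordinate is nonpositive, with the following properties. Write $\bar w_k,\bar g_k,\bar z_k$ for the quantities associated with $\bar x$.*

*(i) For $1\le k\le n_0$, we have $\bar z_k=P_{H_0}\bar w_k$ and $\|\bar g_k\|\ge\varrho$. For $n_0<k\le N$, the ball $B(\bar w_k,\varrho)$ lies in $H_0$.*

*(ii) For $n_0<k\le N$,*

$$\langle\bar g_k,y-\bar z_k\rangle\le-\varrho,\qquad\forall y\in Y_k:=\{q\}\cup\{\bar w_i:k<i\le N\}.$$

*(iii) The points $q,\bar w_k,\bar z_k$ have norm at most $1/\varrho$, and $\|\bar x_1-\bar x_0\|\ge3/4$.*

*Proof.* Define an $N$-periodic sequence by $\tilde\gamma_k=\gamma_N$ for $0\le k\le n_0+1$ and $\tilde\gamma_k=\gamma_k$ for $n_0+2\le k\le N$. Then $g_k[\tilde\gamma]=0$ for $1\le k\le n_0$, and Lemma 4.2 applies to $\tilde\gamma$ for $n_0+3\le k<i\le N$.

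Put $x'_k=(\Lambda u_k,\tilde\gamma_k)$. If the constant $\Lambda\ge1$ is large enough, then

$$\langle g_k[x'],w_i[x']-z_k[x']\rangle\le-c\Delta^2,\qquad n_0<k<i\le N. \tag{4.3}$$

Indeed, for $k\ge n_0+3$ we add the bounds of Lemmas 4.1 and 4.2. For the other two values of $k$, the first component contributes at most $-c\Lambda^2$ and the second at most $K$.

Let $q'=(\Lambda w_N[u],0)$ and

$$\lambda_k=\langle g_k[x'],z_k[x']-q'\rangle,\qquad n_0<k\le N.$$

Then $|\lambda_k|\le K$, and $\lambda_k\ge c\Delta^2$ except possibly for $k=n_0+1,n_0+2,N$. All constants so far are independent of $N$. Taking $N=\lceil K_1\Delta^{-2}\rceil$ with $K_1$ large, we make the mean $\bar\lambda$ of these numbers at least $c\Delta^2/2$.

There is an $N$-periodic real sequence $\xi$ with $|\xi_k|\le KN$ and

$$g_k[\xi]=0\quad(1\le k\le n_0),\qquad g_k[\xi]=\lambda_k-\bar\lambda\quad(n_0<k\le N).$$

To obtain it, extend these prescribed values periodically and set $v_{k+1}[\xi]=-\alpha\sum_{j\ge0}\theta^jg_{k-j}[\xi]$. These increments are bounded and sum to zero over a period.

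Finally, let

$$\bar x_k=(x'_k,\Delta^3\xi_k),\qquad q=(q',\Delta^{-3}).$$

The last coordinate changes (4.3) by $O(\Delta^6N)=O(\Delta^4)$. Moreover, for $n_0<k\le N$,

$$\langle\bar g_k,q-\bar z_k\rangle=-\lambda_k+g_k[\xi]+O(\Delta^4)=-\bar\lambda+O(\Delta^4).$$

This proves (ii). For $1\le k\le n_0$, we have $\bar g_k=(\Lambda w_k[u],0,0)$, so (i) follows from Lemma 4.1(i). Part (iii) follows from the bounds on the three components. □

**Theorem 4.4.** *Let $\alpha\in[1/2,1)$, $p>0$, and $\theta=\theta_0(\alpha)+\Delta$ with $\Delta>0$ sufficiently small. In a Euclidean space of dimension at most $K\Delta^{-2}$, there are $M$ polyhedra, counted with repetition, that have a common point $q$ and satisfy*

$$\log M\le K\Delta^{-2}\log(1/\Delta),$$

*with the following property. Let $f(x,y)=\delta\langle x-q,y-x\rangle$ with $\mu\delta>0$ sufficiently small. For all $(x_0,x_1)$ in a nonempty open set and all admissible $\{\beta_k\}$, the sequence generated by Algorithm 2 with distance weights does not converge, and $\inf_k\operatorname{dist}(w_k,C)>0$.*

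*Proof.* The bifunction satisfies $(A1)$–$(A3)$ with $L=\delta$.

First, we define the sets. Let $r=\varrho^2/8$, and choose a polytope $\mathcal Q$ with $B(0,r)\subset\mathcal Q\subset B(0,2r)$, where the balls are closed. Put

$$X_{n_0}=H_0,\qquad X_k=\operatorname{conv}\big(\{\bar z_k\}\cup(Y_k+\mathcal Q)\big)\quad(n_0<k\le N).$$

All these sets contain $q$. If $k>n_0$, $w\in B(\bar w_k,r)$ and $y\in Y_k+\mathcal Q$, then Lemma 4.3 gives

$$\langle w-\bar z_k,y-\bar z_k\rangle\le-\varrho+6r/\varrho+2r^2<0.$$

Thus $P_{X_k}w=\bar z_k$. Taking $y=q$ in Lemma 4.3(ii) also gives $\|\bar g_k\|\ge4r$.

For $1\le k\le N$, write $k^+=\max\{k,n_0\}$. Every $w\in B(\bar w_k,r)$ then satisfies

$$w\in X_j\quad(n_0\le j<k^+),\qquad \operatorname{dist}(w,X_{k^+})\ge r,\qquad \operatorname{dist}(w,X_j)\le3/\varrho\quad\text{for all }j.$$

Let the family consist of $R^{N-j}$ copies of each $X_j$, where $R\ge2$ is an integer. Then $M\le R^N$. At a point $w\in B(\bar w_k,r)$, the total weight of the copies of the $X_j$ with $j\ne k^+$ is at most

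$$\eta=\frac1{R-1}\Big(\frac3{\varrho r}\Big)^p.$$

Hence $\|g(w)-(w-P_{X_{k^+}}w)\|\le6\eta/\varrho$.

Next, we show that the iterates remain near $\bar x$. Put $\hat x_k=x_k-\bar x_k$. Whenever $\|w_k-\bar w_k\|\le r$, we have $\|y_k-q\|\le\|w_k-q\|\le3/\varrho$, and therefore

$$\hat x_{k+1}=(I-\alpha\Pi_k)\big((1+\theta)\hat x_k-\theta\hat x_{k-1}\big)+\omega_k,\qquad \|\omega_k\|\le\frac{6\eta+3\mu\delta}\varrho. \tag{4.4}$$

Here $\Pi_k$ is the projection onto the first coordinate during the first $n_0$ steps of each period, and $\Pi_k=I$ otherwise.

Measure pairs $(\hat x_{k-1},\hat x_k)$ by the larger of the two norms. When $\Pi_k=I$, the homogeneous recurrence has characteristic roots of modulus $\sqrt{(1-\alpha)\theta}<2/3$. So $n$ consecutive steps of this kind have norm at most $K(3/4)^n$. Each other step has norm at most $3$.

Since $n_0$ is fixed and $N\to\infty$ as $\Delta\to0$, any $n$ consecutive homogeneous steps have norm at most $K(4/5)^n$ for small $\Delta$. As long as (4.4) applies, it follows that

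$$\|\hat x_{k+1}\|\le K\Big(\|\hat x_0\|+\|\hat x_1\|+\frac{6\eta+3\mu\delta}\varrho\Big),$$

where we may assume $K\ge1$.

Choose $R=\lceil\Delta^{-K_2}\rceil$ with $K_2=K_2(\alpha,p)$ large. Then take $\mu\delta$, $\|\hat x_0\|$ and $\|\hat x_1\|$ so small that the right side is at most $r/3$. By induction, $\|\hat x_k\|\le r/3$ and $\|w_k-\bar w_k\|\le r$ for all $k\ge1$.

Consequently, $\operatorname{dist}(w_k,C)\ge r$ for all $k$. Also $\|x_{nN+1}-x_{nN}\|\ge1/2$ for all $n$, so $\{x_k\}$ does not converge. Finally, $\log M\le N\log R\le K\Delta^{-2}\log(1/\Delta)$. □

**Corollary 4.5.** *Fix $p>0$. If $0<\alpha<1/2$, then $\inf_M\theta_M^*(\alpha)>\theta_0(\alpha)$. If $1/2\le\alpha<1$, there are $c,K>0$, depending only on $\alpha$ and $p$, such that for all large $M$,*

$$c\sqrt{\frac{\log\log M}{\log M}}\le\theta_M^*(\alpha)-\theta_0(\alpha)\le K\sqrt{\frac{\log\log M}{\log M}}.$$

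*Proof.* The lower bounds are Theorem 3.8. For the upper bound, take $\Delta=K_3\sqrt{\log\log M/\log M}$ with $K_3$ large. For large $M$, the example of Theorem 4.4 then uses at most $M$ sets. Apply Remark 3.9. □

**Remark 4.6.** The example is consistent with [9, Theorem 3.4], because it violates the safeguard. It shows how far that safeguard can be dispensed with. For projections, the weights (1.2) and constant parameters, every $\theta\le1/3$ is safe for all $\alpha\in(0,1)$ and all $M$. Since $\theta_0(\alpha)\to1/3$ as $\alpha\to1$, no cap $\tau>1/3$ can replace the safeguard in the theorem of [9].

## 5. Conclusion

For metric projections and constant parameters, we compared the critical inertia of the distance-weighted algorithm with the known bound $\theta_0(\alpha)$. When $\alpha<1/2$, the weights rule out steady motion with nearly equal residuals, and this gives a gain independent of the number of sets. When $\alpha\ge1/2$, such motion is possible, and the gain has exact order $\sqrt{\log\log M/\log M}$. Constant weights impose no restriction beyond $\theta<1$.

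These are worst-case statements. The example uses many repeated sets, high dimension and specially chosen initial points. The exact critical inertia for small $M$, and its limit as $M\to\infty$ when $\alpha<1/2$, are not determined here.

## References

[1] S. N. Afriat. The construction of utility functions from expenditure data. *International Economic Review*, 8:67–77, 1967.

[2] F. Alvarez and H. Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Analysis*, 9:3–11, 2001.

[3] H. Attouch and A. Cabot. Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. *Mathematical Programming*, 184:243–287, 2020.

[4] E. Blum and W. Oettli. From optimization and variational inequalities to equilibrium problems. *The Mathematics Student*, 63:123–145, 1994.

[5] A. Cegielski. *Iterative Methods for Fixed Point Problems in Hilbert Spaces*. Lecture Notes in Mathematics 2057. Springer, Berlin, 2012.

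[6] D. Cortild and J. Peypouquet. Krasnoselskii–Mann iterations: inertia, perturbations and approximation. arXiv:2401.16870, 2024.

[7] E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. In *European Control Conference*, pages 310–315, 2015.

[8] B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

[9] M. Khonchaliew, N. Nimana, and N. Petrot. Inertial dynamic subgradient algorithm for solving equilibrium problems over common fixed point sets. *Optimization Eruditorum*, 2(2):132–145, 2025.

[10] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26:57–95, 2016.

[11] J. J. Maulén, I. Fierro, and J. Peypouquet. Inertial Krasnoselskii–Mann iterations. arXiv:2210.03791, version of August 2023.

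[12] N. Petrot, M. Prangprakhon, P. Promsinchai, and N. Nimana. A dynamic distributed conjugate gradient method for variational inequality problem over the common fixed-point constraints. *Numerical Algorithms*, 93:639–668, 2023.

[13] J. C. Willems. Dissipative dynamical systems, Part I: General theory. *Archive for Rational Mechanics and Analysis*, 45:321–351, 1972.

[14] I. Yamada. The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pages 473–504. Elsevier, Amsterdam, 2001.
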